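# Quality-Guaranteed Rounding for Assignment Constraints and All 0/1 Polytopes: $\ell_{1/2}$ Continuation, Arbitrary Norms, and Spencer's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Gu and Liu treat quadratic programs with assignment constraints by relaxing the binary variables and adding an $\ell_{1/2}$ penalty. Their theory does not bound the objective value of the assignment that is found. We prove such bounds, on every 0/1 polytope in $\mathbb R^N$. First, if the penalty parameter is doubled repeatedly, every descending sequence of local minimizers ends at a vertex whose error is $O(\log N)$ times the worst-case integrality gap. This factor is sharp for the method. Second, for an arbitrary norm, a polynomial-time algorithm rounds any point to a vertex within $O(\log N)$ times the best possible worst-case distance, without increasing a given linear cost. This extends a theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann from the cube to all 0/1 polytopes. Third, the same algorithm turns vector balancing theorems into rounding theorems. In particular, Spencer's theorem holds on every 0/1 polytope: any $M$ linear functions that change by at most one along each edge can be preserved to within $O(\sqrt M)$.

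**Key words.** $\ell_{1/2}$ regularization; continuation; integrality gap; discrepancy; 0/1 polytopes

**MSC codes.** 90C26, 90C27, 68W25, 52B12

## 1. Introduction

Our starting point is the problem
$$\min_{X\in\mathcal F_1}\ f(X)=\tfrac12\langle A,XX^\top\rangle+\langle G,X\rangle. \tag{1.1}$$
Here $A\succeq0$, $n=mb$, $m\ge2$, and
$$\mathcal F_1=\{X\in\{0,1\}^{n\times m}: X\mathbf 1_m=\mathbf 1_n,\ X^\top\mathbf 1_n=b\mathbf 1_m\}.$$
A feasible matrix divides $n$ items into $m$ groups of size $b$. One application is the selection of mini-batches with small maximum mean discrepancy (MMD).

Xie, Gu and Liu [22] replace $\mathcal F_1$ by its convex hull $\mathcal F_2$ and apply the alternating direction method of multipliers (ADMM) to
$$\min_{X\in\mathcal F_2}\ f(X)+\eta\|X\|_{1/2}^{1/2}. \tag{1.2}$$
Their aim is a stationary point of high quality. However, for large $\eta$ every assignment matrix is a local minimizer of (1.2), including the worst one [22, Theorem 3.3]. Local optimality therefore says nothing about quality. We ask how much must be lost in passing from the relaxation to a vertex, and whether continuous optimization can come close to that limit.

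We study this question for an arbitrary polytope $\mathcal P\subset\mathbb R^N$ with vertex set $\mathcal V\subset\{0,1\}^N$. For a quadratic $f(x)=\frac12x^\top Qx+g^\top x$ with $Q$ symmetric, the limit is the *worst-case integrality gap*
$$\Gamma=\sup_{g\in\mathbb R^N}\Big(\min_{\mathcal V}f-\min_{\mathcal P}f\Big).$$
Let $F_x$ be the smallest face of $\mathcal P$ containing $x$. For a norm $\|\cdot\|$, the limit is the *rounding radius*
$$\mu=\sup_{x\in\mathcal P}\ \min_{z\in\mathcal V\cap F_x}\|z-x\|.$$
Whatever its running time, no method can promise a loss below $\Gamma$ for all $g$, and no method that stays in $F_x$ can promise a distance below $\mu$ for all $x$. Benchmarks of this kind are needed because it is NP-hard to decide whether a given point can be rounded with no loss [7].

Exact concave penalties go back to Raghavachari [18]. Zaslavskiy et al. [23] followed a path from a convex to a concave relaxation in graph matching, and Jiang et al. [13] used $\ell_p$ penalties over permutation matrices. These analyses concern exactness and stationarity, as does recent work on nonconvex ADMM [16]. They do not compare the vertex reached with the integrality gap.

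The closest results come from discrepancy theory and concern the cube, where $\mu$ is within a factor of two of the hereditary discrepancy [17]. Bansal [3] gave the first algorithm with a hereditary guarantee. Larsen [15] obtained the factor $O(\sqrt{\log N})$ for Euclidean norms, which has the same order as our quadratic bound. Dadush et al. [8] obtained $O(\log N)$ for every norm, building on Rothvoss [19]; Eldan and Singh [10] used a related convex program with a random objective. Spencer's theorem [20] was extended to matroid polytopes by Bansal and Nagarajan [4] and to products of simplices by Ambrus and Bozzai [2].

All these arguments need the dimension of a face to be proportional to its number of fractional coordinates. This already fails for $\mathcal F_2$, where one edge can change $2m$ coordinates. On general polytopes, Swamy et al. [21] showed how to make a given face-preserving rounding procedure respect costs, but that procedure must be supplied.

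The contributions of this paper are the following.

1. For every quadratic objective on every 0/1 polytope, $\ell_{1/2}$ continuation loses $O(\log N)\,\Gamma$ (Theorem 3.3). The factor is sharp for continuation, already on problem (1.1) (Proposition 3.4).
2. For every norm and every 0/1 polytope, a polynomial-time algorithm rounds within distance $O(\log N)\,\mu$ and does not increase a given linear cost (Theorem 5.3).
3. The error of the same algorithm is bounded by the vector balancing constants of the edges of the polytope (Theorem 5.5). This gives Spencer's theorem on every 0/1 polytope (Theorem 6.1), which to our knowledge is new even as an existence statement.

Section 2 collects preliminaries, and Section 3 treats the regularized model. Section 4 describes the two algorithms, and Section 5 analyzes the second. Section 6 gives applications, and Section 7 concludes.

## 2. Mathematical Preliminaries

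We write $|\cdot|$ for the Euclidean norm. For a face $F$ let $T_F=\operatorname{span}(F-F)$, and let $T_x=T_{F_x}$. Vectors in $T_x$ vanish outside the set $E(x)=\{e:0<x_e<1\}$. An *edge vector* is the difference of two adjacent vertices. The edge vectors of $F$ span $T_F$.

**Definition 2.1 (Edge balancing constants).** For a norm $\|\cdot\|$, let $\beta_k$ be the largest value of
$$\min_{\sigma\in\{\pm1\}^l}\Big\|\sum_{i=1}^l\sigma_id_i\Big\|$$
over all $l\le k$ and all linearly independent edge vectors $d_1,\dots,d_l$ of $\mathcal P$.

The next proof uses a randomized form of pipage rounding [1].

**Proposition 2.2 (Faces).** *A face $F$ of dimension $k$ has at most $2^k$ vertices. If its edge vectors have length at most one for some inner product on $T_F$, then every point of $F$ is within distance $\sqrt k/2$ of a vertex of $F$ for that inner product.*

*Proof.* Projection onto some $k$ coordinates is injective on $F$, which gives the first claim.

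If $x\in F$ is not a vertex, take an edge vector $d$ of $F_x$. Then $x+\tau d\in F_x$ exactly for $\tau$ in an interval $[-a,a']$ with $a,a'>0$. Since $d$ has an entry $\pm1$, we have $a+a'\le1$. Move to a random endpoint, chosen so that $\mathbb E\tau=0$. Then $\mathbb E\tau^2=aa'\le1/4$, and $\dim F_x$ decreases. Repeating this gives a martingale that reaches a vertex in at most $k$ steps, with mean squared displacement at most $k/4$. ∎

**Proposition 2.3 (The gap as a variance).** *With $Z$ ranging over random vertices,*
$$\Gamma=\sup_{x\in\mathcal P}\ \min_{\mathbb EZ=x}\ \tfrac12\,\mathbb E\,(Z-x)^\top Q(Z-x).$$
*In particular, $d^\top Qd\le8\Gamma$ for every edge vector $d$.*

*Proof.* If $\mathbb EZ=x$, the quantity being minimized equals $\mathbb Ef(Z)-f(x)$, whatever $g$ is. Taking $x$ to minimize $f$ over $\mathcal P$ proves "$\le$".

Conversely, let $q(x)=\frac12x^\top Qx$ and fix $x$. Linear programming duality provides $g$ with
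$$\min_{\mathbb EZ=x}\mathbb Eq(Z)=\min_{z\in\mathcal V}\big(q(z)+g^\top z\big)-g^\top x\le q(x)+\Gamma.$$
For the last claim, take $x$ to be the midpoint of an edge, where $Z-x=\pm d/2$ is forced. ∎

We also use three classical results.

**Theorem 2.4.**

(i) (Lovász, Spencer and Vesztergombi [17]) *Suppose that every subfamily of $d_1,\dots,d_k$ has a signed sum of norm at most $s$. Then for each $\lambda\in[0,1]^k$ there is $\zeta\in\{0,1\}^k$ with $\|\sum_i(\lambda_i-\zeta_i)d_i\|\le s$.*

(ii) (John [14]) *If finitely many vectors $d_i$ span a $k$-dimensional space, there is an inner product for which they all have length at most one and $\sum_ic_id_id_i^\top=I$, where $c_i\ge0$ and $\sum_ic_i=k$.*

(iii) (Spencer [20]) *Any $k\le M$ vectors in $[-1,1]^M$ have a signed sum of maximum norm $O(\sqrt{k\log(2M/k)})$.*

## 3. The $\ell_{1/2}$-regularized model

Put
$$h(x)=\sum_{e=1}^N(\sqrt{x_e}-x_e),\qquad f_\eta=f+\eta h.$$
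Then $0\le h\le N/4$, and $h$ vanishes on $\mathcal V$. On $\mathcal F_2$ we have $h(X)=\|X\|_{1/2}^{1/2}-n$, so minimizing $f_\eta$ is problem (1.2). In this section $Q$ may be indefinite.

**Definition 3.1 (Continuation).** A point $x\in\mathcal P$ is *$\eta$-stable* if
$$d^\top Qd\ \ge\ \frac\eta8\sum_{e\in E(x)}x_e^{-3/2}d_e^2\qquad\text{for all }d\in T_x. \tag{3.1}$$
Given $x^0\in\mathcal P$ and $\eta_1>0$, let $\eta_t=2^{t-1}\eta_1$. A *continuation sequence* consists of $\eta_t$-stable points $x^t$, $t\ge1$, with
$$f_{\eta_t}(x^t)\le f_{\eta_t}(x^{t-1}).$$
It stops when $x^t$ is a vertex.

The second-order necessary condition for $f_\eta$ on $F_x$ is (3.1) with $\eta/4$ in place of $\eta/8$. Hence every local minimizer of $f_\eta$ is $\eta$-stable.

**Proposition 3.2 (Stable points are nearly integral).** *If $x$ is $\eta$-stable, then $\eta h(x)\le8\Gamma$. If moreover $x$ is not a vertex, then $\eta\le64\Gamma$.*

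*Proof.* Let $Z$ attain the minimum in Proposition 2.3. Since $\mathbb EZ=x$, it takes its values in $F_x$. Since it is binary, $\mathbb E(Z_e-x_e)^2=x_e(1-x_e)$. Applying (3.1) to $Z-x$ gives
$$2\Gamma\ge\frac\eta8\sum_{e\in E(x)}\frac{1-x_e}{\sqrt{x_e}}=\frac\eta8\sum_{e\in E(x)}(\sqrt{x_e}-x_e)\frac{1+\sqrt{x_e}}{x_e}\ge\frac\eta4h(x).$$
If $x$ is not a vertex, then $F_x$ has an edge vector $d$, and $8\Gamma\ge d^\top Qd\ge\eta|d|^2/8\ge\eta/8$. ∎

**Theorem 3.3 (Quality of continuation).** *Every continuation sequence stops at a vertex $z$, and*
$$f(z)\le f(x^0)+\eta_1h(x^0)+8(\log_2N+4)\,\Gamma.$$
*In particular, if $x^0$ solves the relaxation and $\eta_1\le4\Gamma/N$, then*
$$f(z)\le\min_{\mathcal P}f+(8\log_2N+33)\,\Gamma.$$

*Proof.* By Proposition 3.2, the sequence stops at some $z=x^T$, and $\eta_t\le64\Gamma$ for $t<T$. For such $t\ge1$,
$$f_{\eta_{t+1}}(x^{t+1})\le f_{\eta_{t+1}}(x^t)=f_{\eta_t}(x^t)+\eta_th(x^t).$$
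Summing gives
$$f(z)\le f(x^0)+\eta_1h(x^0)+\sum_{t=1}^{T-1}\eta_th(x^t). \tag{3.2}$$
Since $h\le N/4$, the terms with $\eta_t\le32\Gamma/N$ add up to at most $16\Gamma$. At most $\log_2N+2$ terms have $32\Gamma/N<\eta_t\le64\Gamma$, and each is at most $8\Gamma$. ∎

The logarithm cannot be removed, even if all iterates are strict local minimizers.

**Proposition 3.4 (Sharpness).** *For every $L\ge1$ there is an instance of (1.1) with $m=2$, $n=5^L-1$ and $\Gamma>0$ that has the following property. For every $\eta_1>0$, some continuation sequence of strict local minimizers, started at the relaxed optimum, ends at a matrix $X$ with*
$$f(X)-\min_{\mathcal F_1}f\ge(\tfrac25L-1)\,\Gamma.$$

*Proof.* Let $G=0$. Define $A$ by $y^\top Ay=\sum_{r=0}^nS_r(y)^2$, where $S_r(y)=\sum_{i\le r}y_i$. Let $\bar X$ have all entries $1/2$. Points of $\mathcal F_2$ have the form $X=\bar X+(y,-y)$, and $f(X)-f(\bar X)=y^\top Ay$.

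*The gap.* Given $X\in\mathcal F_2$, replace each partial sum $c_r$ of its first column by $\lfloor c_r+\theta\rfloor$, with a common $\theta$ uniform in $[0,1)$. This defines a random vertex with mean $X$ whose partial sums have variance at most $1/4$. Proposition 2.3 gives $0<\Gamma\le5^L/4$.

*The iterates.* For $0\le l\le L$, define $X^{(l)}$ as follows. Set $y_i=0$ if $5^l\mid i$. Otherwise write $i=5^ju$ with $5\nmid u$. Set $y_i=1/2$ if $u\equiv1,4\pmod5$, and $y_i=-1/2$ if $u\equiv2,3\pmod5$.

Let $r_j$ be the base-five digits of $r$, and let $(\chi(0),\dots,\chi(4))=(0,1,0,-1,0)$. Then $S_r(y)=\frac12\sum_{j<l}\chi(r_j)$. In particular $S_n(y)=0$, so $X^{(l)}$ is feasible. The digits of a uniform $r$ are independent and $\chi$ has mean zero. Hence
$$f(X^{(l)})-f(\bar X)=5^Ll/10,\qquad h(X^{(l)})=(\sqrt2-1)(5^{L-l}-1).$$
Since $\frac4{15}(\sqrt2-1)>\frac1{10}$, it follows that
$$f_\eta(X^{(l+1)})<f_\eta(X^{(l)})\qquad\text{when }\eta\ge5^l/3. \tag{3.3}$$

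*Local minimality.* A direction in the face of $X^{(l)}$ is $(d,-d)$, with $d$ supported on multiples of $5^l$. Its partial sums $S_r(d)$ depend only on the digits $r_j$ with $j\ge l$, so they are orthogonal to $S_r(y)$. Thus the first derivative of $f$ vanishes, and that of $h$ vanishes by symmetry.

Each partial sum of $d$ is repeated $5^l$ times, so $d^\top Ad\ge5^l|d|^2/4$. The second derivative of $f_\eta$ is therefore at least $(5^l/2-\sqrt2\eta)|d|^2$, which is positive for $d\neq0$ and $\eta<5^l/3$. Leaving the face by a distance $\delta$ adds a term of order $\sqrt\delta$ to $h$ and changes all other terms by $O(\delta)$. So $X^{(l)}$ is a strict local minimizer when $\eta<5^l/3$, and the vertex $X^{(L)}$ is one for every $\eta>0$.

At stage $t$, choose $X^{(l)}$ for the least $l\le L$ with $\eta_t<5^l/3$, or $l=L$ if there is none. By (3.3), this is a continuation sequence. It ends with $f-f(\bar X)=5^LL/10\ge\frac25L\Gamma$. ∎

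Raising $\eta$ gradually is essential. In this example, suppose that $\eta$ is at once large enough to make $f_\eta$ concave. Then $\bar X$ maximizes $f_\eta$, so descent can reach every vertex. The vertex that puts the first $n/2$ items in one group has error $\Omega(n^2)\,\Gamma$.

## 4. Rounding Algorithms

### 4.1. Computing a continuation sequence

Algorithm 1 finds stable points by elementary steps.

> **Algorithm 1 ($\ell_{1/2}$ continuation).** Start with $x=x^0$ and $\eta=\eta_1$. While $x$ is not a vertex, perform the first applicable step.
>
> 1. If $x$ is $\eta$-stable, double $\eta$.
> 2. Let $x_e$ be the smallest fractional coordinate, and take an edge vector $d$ of $F_x$ with $d_e\ne0$. If an endpoint $y$ of $\mathcal P\cap(x+\mathbb Rd)$ has $f_\eta(y)\le f_\eta(x)$, move to $y$.
> 3. Take $d\in T_x$ violating (3.1), scaled so that $\max_{e\in E(x)}|d_e|/x_e=1$. If an endpoint $y$ of $\mathcal P\cap[x-d,x+d]$ lies on the relative boundary of $F_x$ and has $f_\eta(y)\le f_\eta(x)$, move to $y$. Otherwise move to the better endpoint.

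**Proposition 4.1 (Number of moves).** *If $x^0$ solves the relaxation, Algorithm 1 produces a continuation sequence in at most $N+768N\Gamma/\eta_1$ moves.*

*Proof.* Let $x-ad$ and $x+a'd$ be the two endpoints, and let $Y$ be the random endpoint with mean $x$. Let $p_e\le q_e\le r_e$ be the square roots of the $e$th coordinates of these three points, so that $q_e=\sqrt{x_e}$. The second divided difference of the square root gives
$$\frac{\mathbb Ef_\eta(Y)-f_\eta(x)}{aa'}=\frac12d^\top Qd-\eta\sum_{e\in E(x)}\frac{d_e^2}{(p_e+q_e)(q_e+r_e)(p_e+r_e)}. \tag{4.1}$$

In step 2, the right side is at most $4\Gamma-\eta/(8\sqrt{x_e})$. Thus step 3 is reached only if $\Gamma>0$ and every fractional coordinate satisfies $\sqrt{x_e}>\eta/(32\Gamma)$.

In step 3 we have $r_e\le\sqrt2q_e$, so each denominator is less than $12x_e^{3/2}$. The right side of (4.1) is then at most
$$\Big(\frac1{16}-\frac1{12}\Big)\eta\sum_{e\in E(x)}x_e^{-3/2}d_e^2\le-\kappa,\qquad\text{where }\kappa=\frac{\eta^2}{1536\,\Gamma}.$$
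Suppose that the last clause of step 3 is used. If neither endpoint is worse than $x$, then $a=a'=1$, and the better one gains at least $\kappa$. If one is worse, say $x-ad$, then the other is better than $x$. Hence $a'=1$, and (4.1) shows that $x+d$ gains at least $(1+a)\kappa$.

So every move either lowers $\dim F_x$ without increasing $f_\eta$, or lowers $f_\eta$ by at least $\kappa$. There are at most $N$ moves of the first kind. By induction, $f(x^0)\le f_\eta(x)\le f(x^0)+\eta N/4$ throughout. Stage $t$ therefore has at most $384N\Gamma/\eta_t$ moves of the second kind. Summing over $t$ proves the claim. ∎

For problem (1.1), write $A_{ii'}=\langle\phi_i,\phi_{i'}\rangle$ and $\Delta=\max|\phi_i-\phi_{i'}|$. We may assume $\Delta>0$, since otherwise the problem is linear. Exchanging the two farthest items is an edge of $\mathcal F_2$. Also, $|\sum_iD_{ij}\phi_i|\le b\Delta$ for all $D\in\mathcal F_2-\mathcal F_2$. Proposition 2.3 therefore gives
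$$\Delta^2/4\le\Gamma\le n^2\Delta^2.$$
With $\eta_1=\Delta^2/N$, Algorithm 1 attains the second bound of Theorem 3.3 in a number of moves polynomial in $n$, for every $G$.

### 4.2. Randomly shifted trust regions

The argument of Section 3 needs a constant Hessian. For a general norm, we instead minimize a linear cost $g$ over a trust region whose center is shifted at random.

> **Algorithm 2 (Rounding in a norm).** The input is $x\in\mathcal P$, $g\in\mathbb R^N$ and $\varepsilon>0$. While $x$ is not a vertex, perform the following round.
>
> 1. Let $F=F_x$, $k=\dim F$ and $K=\{u\in T_F:\|u\|\le1\}$. Set $\rho=\varepsilon$.
> 2. Draw $u$ uniformly from $K$, and put $v=x+\rho u$. With ties broken lexicographically, compute
> $$y_\rho(v)=\arg\min\{g^\top y:\ y\in F,\ \|y-v\|\le\rho\}. \tag{4.2}$$
> 3. If $\dim F_{y_\rho(v)}\le k/2$, set $x=y_\rho(v)$ and end the round. Otherwise double $\rho$ and return to step 2.

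The current point is feasible in (4.2). Hence a round does not increase the cost, and it moves $x$ by at most $2\rho$. Starting from a face of dimension $k$, there are at most $\log_2(2k)$ rounds.

## 5. Theoretical Analysis

### 5.1. Dimension reduction

The key fact is that the solution of (4.2) rarely lies in the relative interior of a face of large dimension. The partition used in the proof is the classical mixed subdivision of a Minkowski sum [5, 12]. Volumes are taken in the affine hull of $F$.

**Proposition 5.1 (Dimension of the optimal face).** *In step 2 of Algorithm 2, let $y=y_\rho(v)$. For $0<s\le\rho$ and every $j\ge0$,*
$$\Pr[\dim F_y\ge j]\le\Big(\frac s\rho\Big)^j\,\frac{\operatorname{vol}(F+sK)}{\operatorname{vol}(sK)}.$$

*Proof.* Write $d\prec0$ if the first nonzero entry of $(g^\top d,d_1,\dots,d_N)$ is negative. For $d\neq0$, exactly one of $d\prec0$ and $-d\prec0$ holds.

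Let $H$ be a face of $F$ of dimension $l$. The cone $C_H$ of feasible directions of $F$ is the same at all points of $\operatorname{relint}H$, and it contains $T_H$. Define
$$U_H=K\setminus\big(K+\{d\in C_H:d\prec0\}\big).$$
This set does not depend on $\rho$. It is Borel, because the set removed is $\sigma$-compact.

Take $y\in\operatorname{relint}H$ and $v=y+\rho w$ with $w\in K$. The point $y$ fails to solve (4.2) exactly when some $d\prec0$ satisfies $y+d\in F$ and $w-d/\rho\in K$. Since $K$ is convex, $d$ may be scaled down freely, so this happens exactly when $w\notin U_H$. Consequently,
$$\Omega_H(\rho):=\{v\in F+\rho K:\ y_\rho(v)\in\operatorname{relint}H\}=\operatorname{relint}H+\rho U_H.$$

Two distinct points $w,w'\in U_H$ cannot differ by a vector in $T_H$. Otherwise, after exchanging them if necessary, we would have $w-w'\prec0$ and $w-w'\in C_H$, so that $w\notin U_H$.

Thus $\Omega_H(\rho)$ is an injective continuous image of $\operatorname{relint}H\times U_H$, and is Borel. Each of its nonempty sections parallel to $T_H$ is a single translate of $\operatorname{relint}H$. Let $\pi$ be the orthogonal projection along $T_H$. Fubini's theorem gives
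$$\operatorname{vol}\Omega_H(\rho)=\rho^{k-l}\operatorname{vol}_l(H)\operatorname{vol}_{k-l}(\pi U_H).$$

The sets $\Omega_H(s)$ partition $F+sK$. Therefore
$$\sum_{\dim H\ge j}\operatorname{vol}\Omega_H(\rho)\le(\rho/s)^{k-j}\operatorname{vol}(F+sK).$$
Finally, $v$ is uniform on $x+\rho K$, whose volume is $(\rho/s)^k\operatorname{vol}(sK)$. ∎

**Proposition 5.2 (Length of a round).** *Suppose that $F$ is covered by at most $c^k$ translates of $sK$, where $c\ge1$. Then the round moves $x$ by at most $96c^2s+3\varepsilon$ in expectation.*

*Proof.* The set $F+sK$ is covered by at most $c^k$ translates of $2sK$. So the volume ratio in Proposition 5.1 is at most $(2c)^k$. Take $j=\lfloor k/2\rfloor+1$. A trial with $\rho\ge16c^2s$ fails with probability at most
$$(2c)^k(s/\rho)^j\le(4c^2s/\rho)^j\le1/4.$$
The first such radius $\rho_0$ in the doubling sequence is at most $32c^2s+\varepsilon$. The accepted radius exceeds $2^i\rho_0$ with probability at most $4^{-i-1}$, so its mean is at most $\frac32\rho_0$. The move is at most twice the accepted radius. ∎

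### 5.2. Rounding guarantees

**Theorem 5.3 (Near-optimal rounding in every norm).** *Let $k=\dim F_x\ge1$. Algorithm 2 returns a vertex $z\in F_x$ with $g^\top z\le g^\top x$ and*
$$\mathbb E\|z-x\|\le(384\,\mu+3\varepsilon)\log_2(2k).$$

*Proof.* By the definition of $\mu$, every face $F$ is covered by the balls of radius $\mu$ around its own vertices. By Proposition 2.2 there are at most $2^{\dim F}$ of them. Apply Proposition 5.2 with $c=2$ and $s=\mu$ in each round. ∎

This theorem makes any bound on $\mu$ constructive, up to a logarithm. We next show how to obtain such bounds from the edges alone.

**Proposition 5.4 (Covering a face).** *A face $F$ of dimension $k\ge1$ is covered by at most $82^k$ translates of $\beta_kK$.*

*Proof.* Apply Theorem 2.4(ii) to the edge vectors of $F$, and measure lengths and volumes with the resulting inner product. By the Cauchy–Binet formula,
$$1=\sum_{|S|=k}\Big(\prod_{i\in S}c_i\Big)\det(d_i:i\in S)^2\le\frac{k^k}{k!}\max_{|S|=k}\det(d_i:i\in S)^2.$$
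Hence some $k$ edge vectors span a parallelepiped $\Pi$ of volume at least $e^{-k/2}$.

Let $D$ be the centered Euclidean ball of radius $\sqrt k/2$, so that $\operatorname{vol}D\le(\pi e/2)^{k/2}$. Independent rounding of the coefficients shows that the translates of $D$ at the $2^k$ vertices of $\Pi$ cover $\Pi$. By Theorem 2.4(i), so do the translates of $\beta_kK$ at these vertices.

Some intersection $Y$ of a translate of $D$ with a translate of $\beta_kK$ therefore has volume at least $4^{-k}e^{-k/2}$. The symmetric body $J=D\cap\beta_kK$ contains $\frac12(Y-Y)$. By the Brunn–Minkowski inequality, $\operatorname{vol}J\ge4^{-k}e^{-k/2}$.

Choose a maximal set of points in $D$ at which the translates of $J/2$ are disjoint. These translates lie in $\frac32D$, so their number is at most
$$3^k\,\frac{\operatorname{vol}D}{\operatorname{vol}J}\le\big(12e\sqrt{\pi/2}\big)^k<41^k.$$
By maximality, the translates of $J\subset\beta_kK$ at these points cover $D$. By Proposition 2.2, at most $2^k$ translates of $D$ cover $F$. ∎

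**Theorem 5.5 (From vector balancing to rounding).** *Let $k=\dim F_x\ge1$ and $C=96\cdot82^2$. The output of Algorithm 2 also satisfies*
$$\mathbb E\|z-x\|\le\sum_{i=0}^{\lfloor\log_2k\rfloor}\big(C\beta_{\lfloor k/2^i\rfloor}+3\varepsilon\big).$$

*Proof.* After $i$ rounds the current face has dimension at most $\lfloor k/2^i\rfloor$, and $\beta_l$ is nondecreasing in $l$. Combine Propositions 5.2 and 5.4. ∎

In particular, a balancing bound $\beta_l=O(l^\alpha)$ with $\alpha>0$ gives rounding error $O_\alpha(k^\alpha)$, with no logarithmic loss.

### 5.3. Polynomial running time

Algorithm 2 is stated with exact sampling and exact optimization. Neither is needed.

**Proposition 5.6 (Implementation).** *Let $\mathcal P$ be given by a linear optimization oracle, and let $x$ and $g$ be rational. Let $\|\cdot\|\le R|\cdot|$ be a norm or seminorm given by an evaluation oracle, and let $0<\varepsilon\le1\le R$. Up to absolute constant factors and an additive $\varepsilon$ in the distance, the guarantees of Theorems 5.3 and 5.5 can be achieved in expected time polynomial in the input size and $\log(R/\varepsilon)$.*

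*Proof.* We use the standard consequences of the ellipsoid method [11]: smallest faces, convex decompositions into vertices, and approximate convex minimization are computable in polynomial time. We also use nearly uniform sampling from convex bodies [9].

*Preparation.* Scale $g$ to be integral, and let $q$ be a common denominator of $x$. Replace $g$ by $2^{N+1}qg+(2^{N-1},\dots,2,1)$. The new cost takes distinct integer values on the vertices. A vertex whose new cost exceeds that of $x$ by at most one has original cost at most that of $x$.

Replace the norm by $(\|d\|^2+\varepsilon^2|d|^2)^{1/2}$, which is at most $2R|d|$. This increases $\mu$ and each $\beta_k$ by at most $\varepsilon N^{3/2}$. Dividing $\varepsilon$ by a polynomial in $N$ at the outset absorbs these terms.

*Sampling.* Draw $u$ within total variation $1/100$ of uniform, generating its digits on demand. Count the trial as failed if an approximate evaluation shows that $\|u\|$ is close to one. This can be done so that only points with $\|u\|>1-1/(100N)$ are rejected, and all retained points have $\|u\|\le1-1/(200N)$. The failure probability rises by at most $1/50$, which changes only the constants in Proposition 5.2.

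The feasible set of (4.2) now contains a homothetic copy of $F$ whose ratio has polynomial bit length. For any $\delta>0$, we can therefore compute a feasible rational $y'$ whose cost exceeds that of $y=y_\rho(v)$ by at most $\delta$.

*Accuracy.* Let $\omega=|y-y'|$ and $\bar y=(y+y')/2$. Strong convexity of the squared norm gives $\|\bar y-v\|\le\rho-\varepsilon^2\omega^2/(8\rho)$. Let $z^*$ be the cheapest vertex of $F$. Then $\bar y+\lambda(z^*-\bar y)$ is feasible for
$$\lambda=\min\Big\{1,\frac{\varepsilon^2\omega^2}{16\rho R\sqrt N}\Big\}.$$
The inequality $g^\top(w-z^*)\ge|w-z^*|/\sqrt N$ holds at the vertices of $F$, and hence on $F$. So $g^\top(\bar y-z^*)\ge\omega/(2\sqrt N)$. Optimality of $y$ now yields $\lambda\omega\le\delta\sqrt N$. Thus $\omega$ can be made exponentially small in polynomial time.

*Recovering the face.* The face $F_y$ is cut out by valid inequalities with integer coefficients of size $2^{\mathrm{poly}(N)}$. A vertex outside $F_y$ has slack at least one in one of them. Its weight in a convex decomposition of $y'$ is therefore at most $2^{\mathrm{poly}(N)}\omega$.

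Delete all weights up to the corresponding known threshold and renormalize. This gives a rational point of $F_y$ exponentially close to $y$, which we use in step 3. The accumulated errors can be kept below one in cost and below $\varepsilon$ in distance. The required precision does not depend on the current point, so bit lengths do not accumulate across rounds. ∎

## 6. Applications

### 6.1. Linear side constraints

**Theorem 6.1 (Spencer's theorem on every 0/1 polytope).** *Let $B\in\mathbb R^{M\times N}$ satisfy $\|Bd\|_\infty\le1$ for every edge vector $d$ of $\mathcal P$. Let $x\in\mathcal P\setminus\mathcal V$, $g\in\mathbb R^N$ and $k=\min\{M,\dim F_x\}$. Then some vertex $z\in F_x$ satisfies*
$$g^\top z\le g^\top x,\qquad\|B(z-x)\|_\infty=O\big(\sqrt{k\log(2M/k)}\big)=O(\sqrt M),$$
*with absolute constants. For rational data, $z$ can be found in expected polynomial time from a linear optimization oracle for $\mathcal P$.*

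*Proof.* Replace $x$ by an optimal extreme point of
$$\min\{g^\top y:\ y\in F_x,\ By=Bx\}.$$
Then $B$ is injective on $T_x$, so $\dim F_x\le k$. If $x$ is now a vertex, we are done.

Otherwise use the norm $\max\{\|Bd\|_\infty,\|d\|_\infty/N\}$. Theorem 2.4(iii) gives $\beta_l=O(\sqrt{l\log(2M/l)})$ for $l\le k$. With $\varepsilon=1/N$, the bound in Theorem 5.5 is of order
$$\sum_{i\ge0}\sqrt{2^{-i}k\log(2^{i+2}M/k)}=O\big(\sqrt{k\log(2M/k)}\big).$$
Proposition 5.6, Markov's inequality and repetition give the algorithmic statement. ∎

The order $\sqrt M$ is optimal already for the cube [20]. The martingale in Proposition 2.2, with a union bound, would give only $O(\sqrt{M\log M})$.

For example, an edge of $\mathcal F_2$ exchanges at most one item in each group. The hypothesis thus holds for any $M$ quantities of the form $\sum_ia_iX_{ij}$ with $a_i\in[0,1]$. They can all be preserved within $O(\sqrt M)$, with exact group sizes and no increase in cost.

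### 6.2. Mini-batch selection

We finish with an explicit bound for problem (1.1). Let $w_r$ be the least number such that all the vectors $\phi_i$ lie within distance $w_r$ of one affine subspace of dimension at most $r$.

**Theorem 6.2 (Explicit bound for assignment constraints).** *On problem (1.1), every continuation sequence with $\eta_1\le\Delta^2/N$ ends at a matrix $X\in\mathcal F_1$ with*
$$f(X)\le f(X^0)+129\,m\sum_{r=0}^{b-1}w_r^2.$$

*Proof.* Let $H(\eta)$ be the supremum of $h$ over all $\eta$-stable points. It is nonincreasing, so the sum in (3.2) is at most $2\int_0^\infty H$. Also, $\eta_1h(X^0)\le\Delta^2/4\le w_0^2$.

Let $X$ be $\eta$-stable, with a nonempty set $E$ of fractional entries. Every row or column that meets $E$ meets it at least twice. Hence $E$ contains a simple cycle, through $l$ columns say. The alternating $\pm1$ matrix on this cycle, inserted in (3.1), gives $l\Delta^2\ge\eta l/4$. Thus $H(\eta)=0$ for $\eta>16w_0^2$.

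Suppose next that $|E|\ge4m(r+1)$. Let $\psi_i$ be the residual of $\phi_i$ from the subspace that defines $w_r$. Consider the matrices $D$ supported on $E$ that have zero row and column sums and satisfy $\sum_iD_{ij}\phi_i=\sum_iD_{ij}\psi_i$ for all $j$. These are at most $|E|/2+m(r+1)$ linear conditions, so they define a space of dimension at least $|E|/4$.

In the coordinates $\xi_{ij}=X_{ij}^{-3/4}D_{ij}$, the positive semidefinite form $\sum_j|\sum_iD_{ij}\psi_i|^2$ has trace at most $w_r^2\sum_EX_{ij}^{3/2}$. By (3.1), it is at least $\eta|\xi|^2/8$ on this space. Therefore
$$\eta|E|\le32w_r^2\min\{|E|,n\}. \tag{6.1}$$

Put $\theta=32w_{b-1}^2$ and $r(\eta)=\#\{0\le r<b:32w_r^2\ge\eta\}$. We bound $H$ in two ranges.

- If $\eta>\theta$, then (6.1) forces $|E|<4m(r(\eta)+1)$. Since $h\le|E|/4$, and $H(\eta)=0$ when $r(\eta)=0$, we obtain $H(\eta)\le2m\,r(\eta)$.
- If $\eta\le\theta$, then either $|E|<4n$ and $h\le n$, or (6.1) with $r=b-1$ gives $h\le\sqrt{n|E|}\le n\sqrt{\theta/\eta}$. Hence $\int_0^\theta H\le2n\theta=\int_0^\theta2m\,r(\eta)\,d\eta$.

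Altogether $\int_0^\infty H\le2m\int_0^\infty r(\eta)\,d\eta=64m\sum_{r<b}w_r^2$, which proves the theorem. ∎

For mini-batch selection, take $A$ to be the kernel matrix, $G=0$, and $X^0$ the matrix with all entries $1/m$. Let $\mathrm{MMD}_j$ be the distance between the mean of the $\phi_i$ in batch $j$ and their overall mean. Then
$$\frac1m\sum_{j=1}^m\mathrm{MMD}_j^2=\frac{2\big(f(X)-f(X^0)\big)}{mb^2}\le\frac{258}{b^2}\sum_{r<b}w_r^2.$$

Consider the Gaussian kernel $\exp(-|a-a'|^2/2)$ on samples of norm at most $R$ in $\mathbb R^p$. Truncating its Taylor feature map at degree $l$ gives $w_r^2\le R^{2l+2}/(l+1)!$ for $r\ge\binom{p+l}{p}$. So $\sum_rw_r^2$ is bounded in terms of $p$ and $R$ alone.

With continuation, the model of [22] therefore yields mean squared MMD $O_{p,R}(b^{-2})$, whereas random batches give order $b^{-1}$. For a single subset, kernel thinning attains this rate up to logarithmic factors [6, Corollary 1].

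## 7. Conclusions

On every 0/1 polytope, continuous optimization can pass from a relaxation to a vertex with a loss within a logarithmic factor of the best worst-case guarantee. For quadratic objectives, the $\ell_{1/2}$ penalty achieves this if its parameter is raised gradually. For arbitrary norms, randomly shifted trust regions achieve it, and they also carry Spencer's theorem from the cube to all such polytopes.

The constants have not been optimized. Theorem 3.3 requires descent and the curvature test (3.1), so it applies to ADMM outputs only when these two conditions are checked. The logarithm is necessary for continuation. We do not know whether another polynomial-time method can avoid it, even on the cube.

## References

1. A. Ageev and M. Sviridenko, *Pipage rounding: a new method of constructing algorithms with proven performance guarantee*, J. Comb. Optim., 8 (2004).
2. G. Ambrus and R. Bozzai, *Colorful vector balancing*, Mathematika, 70 (2024).
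3. N. Bansal, *Constructive algorithms for discrepancy minimization*, FOCS, 2010.
4. N. Bansal and V. Nagarajan, *Approximation-friendly discrepancy rounding*, IPCO, 2016.
5. U. Betke, *Mixed volumes of polytopes*, Arch. Math., 58 (1992).
6. A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey, *Low-rank thinning*, ICML, 2025; arXiv:2502.12063.
7. M. Charikar, A. Newman and A. Nikolov, *Tight hardness results for minimizing discrepancy*, SODA, 2011.
8. D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann, *Balancing vectors in any norm*, FOCS, 2018.
9. M. Dyer, A. Frieze and R. Kannan, *A random polynomial-time algorithm for approximating the volume of convex bodies*, J. ACM, 38 (1991).
10. R. Eldan and M. Singh, *Efficient algorithms for discrepancy minimization in convex sets*, Random Structures Algorithms, 53 (2018).
11. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
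12. B. Huber and B. Sturmfels, *A polyhedral method for solving sparse polynomial systems*, Math. Comp., 64 (1995).
13. B. Jiang, Y.-F. Liu and Z. Wen, *$L_p$-norm regularization algorithms for optimization over permutation matrices*, SIAM J. Optim., 26 (2016).
14. F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, 1948.
15. K. G. Larsen, *Constructive discrepancy minimization with hereditary L2 guarantees*, STACS, 2019; arXiv:1711.02860.
16. H. Lin, J. Yang, S. Chen and S. Ma, *Fixed-parameter ADMM for nonconvex nonsmooth optimization*, arXiv:2612.33172, 2026.
17. L. Lovász, J. Spencer and K. Vesztergombi, *Discrepancy of set-systems and matrices*, European J. Combin., 7 (1986).
18. M. Raghavachari, *On connections between zero-one integer programming and concave programming under linear constraints*, Oper. Res., 17 (1969).
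19. T. Rothvoss, *Constructive discrepancy minimization for convex sets*, SIAM J. Comput., 46 (2017).
20. J. Spencer, *Six standard deviations suffice*, Trans. Amer. Math. Soc., 289 (1985).
21. C. Swamy, V. Traub, L. Vargas Koch and R. Zenklusen, *Unsplittable cost flows from unweighted error-bounded variants*, preprint, 2025.
22. L. Xie, R. Gu and X. Liu, *Convergence-guaranteed algorithms for $\ell_{1/2}$-regularized quadratic programs with assignment constraints*, arXiv:2512.11429, 2025.
23. M. Zaslavskiy, F. Bach and J.-P. Vert, *A path following algorithm for the graph matching problem*, IEEE Trans. Pattern Anal. Mach. Intell., 31 (2009).
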